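# SHARP LIMITS OF COMPOSITE STEPS IN THE BI-CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The composite step bi-conjugate gradient algorithm of Bank and Chan avoids undefined iterates by taking steps of length at most two, provided that the Lanczos process does not break down. We determine how much can be gained, in exact arithmetic, by allowing steps of length $s\ge2$ and an arbitrary stepping rule. Suppose that the matrix has condition number at most $\kappa$ and that all cosines between corresponding left and right Lanczos vectors are at least $\delta$. Let $\Phi_s$ be the worst ratio, over systems of every order, of the smallest of $s$ consecutive BCG residuals to the GMRES residual at the first of these steps. For fixed $s$ and $\kappa>1$, we prove that $\Phi_s$ lies between $1-o(1)$ and $2+o(1)$ times $\kappa\delta^{-s/(s-1)}$ as $\delta\to0$, and that the constant 2 is exact for $s=2$. For fixed $s$ and $\delta\le1/3$, and all sufficiently large $\kappa$, we prove that $\Phi_s$ lies between $\kappa\delta^{-2}/10$ and $2\kappa\delta^{-2}$. In the first regime every increase of the step length improves the exponent. In the second, the Bank–Chan rule is already optimal up to an absolute constant.

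**Key Words.** Biconjugate Gradients, Composite Steps, Near Breakdown, Lower Bounds.

**AMS(MOS) subject classification.** 65F10, 47B36

## 1. Introduction.

The Bi-Conjugate Gradient (BCG) method solves a nonsymmetric linear system with short recurrences, and pays for them with residuals that can be much larger than those of GMRES. There are two reasons for this. An iterate may fail to exist (a *pivot breakdown*), or a left and a right Lanczos vector of the same index may be orthogonal (a *Lanczos breakdown*). Bank and Chan [2] showed that, when there is no Lanczos breakdown, two pivot breakdowns never occur in succession. Their Composite Step BCG (CSBCG) algorithm therefore needs only steps of length one and two. It chooses between them by comparing residual norms.

That argument concerns exact breakdowns. It leaves open whether one of two consecutive iterates must be *good*, and whether skipping more iterates would give better ones. To make the question quantitative, we assume that the cosines between corresponding Lanczos vectors are at least $\delta$ and that the condition number is at most $\kappa$. A method with steps of length at most $s$ must compute one of every $s$ consecutive BCG iterates. Its performance is thus limited by the worst ratio $\Phi_s(\delta,\kappa)$ of the smallest of $s$ consecutive BCG residuals to the GMRES residual at the first of these steps.

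In this paper, we determine $\Phi_s$, up to absolute constants, in its two limiting regimes. For fixed $s\ge2$ and $\kappa>1$,

$$
(1-o(1))\,\kappa\,\delta^{-s/(s-1)}\le\Phi_s(\delta,\kappa)\le(2+o(1))\,\kappa\,\delta^{-s/(s-1)}\qquad(\delta\to0). \tag{1}
$$

The exponents are $2,\ 3/2,\ 4/3,\dots$, so a step of length three is substantially better than one of length two, and no bounded length reaches the exponent 1. On the other hand, for fixed $s\ge2$ and $\delta\le1/3$,

$$
\tfrac1{10}\,\kappa\,\delta^{-2}\le\Phi_s(\delta,\kappa)\le2\,\kappa\,\delta^{-2}\qquad(\kappa\ \text{sufficiently large}). \tag{2}
$$

Hence, among bounds that are linear in $\kappa$ and valid for all matrices, longer steps gain at most a factor 20. Both lower bounds come from explicit real systems with the customary choice $\tilde r_0=r_0$.

Several convergence estimates for BCG are available. Bank and Chan [1] proved a best approximation property for CSBCG, and further bounds were given by Hochbruck and Lubich [8] and by Tong and Ye [12]. The norms or constants in these results involve the Lanczos basis, the associated oblique projections, or the tridiagonal matrix. They do not quantify the effect of the step length. In the opposite direction, Meurant and Duintjer Tebbens [10] construct systems with prescribed BCG residual norms and spectrum, but without the constraints on $\kappa$ and $\delta$ imposed here.

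More is known when the basis is orthonormal. Greenbaum, Druskin and Knizhnerman [6] showed that, for symmetric indefinite systems, the Lanczos approximation satisfies a convergence estimate at least at every other step. The elementary upper bound in (2) is a nonsymmetric counterpart of this fact. Chen and Meurant [5] proved that the best of the residuals $0,\dots,n$ of the full orthogonalization method is within the sharp factor $\sqrt{n+1}$ of the $n$th GMRES residual. To our knowledge, the dependence on $s$ described by (1) and (2) is new.

We borrow two tools. One is the use of Wronskians and resolvent entries of tridiagonal matrices, as in the theory of complex Jacobi matrices [3]. The other is a nilpotent tridiagonal matrix due to Behn, Driessel, Hentzel, Vander Velden and Wilson [4]. We prove the properties of both that we need.

Section 2 fixes the notation. In Section 3 we construct the examples that give the lower bounds. In Section 4 we prove upper bounds valid for all $\kappa$ and $\delta$, one of which contains a term that grows with the iteration number. In Section 5 we remove this term when $\kappa$ is fixed, which is the hardest part of (1). Finally, in Section 6 we draw the consequences for stepping strategies.

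All our results concern exact arithmetic and worst cases. We do not propose an implementation of longer steps, and we do not locate the transition between the regimes (1) and (2).

## 2. Near Breakdowns of the BCG Algorithm.

Consider a real nonsingular system $Ax=b$, with initial residual $r_0\ne0$ and left starting vector $\tilde r_0$. Norms of vectors and matrices are Euclidean, and $\kappa(A)=\|A\|\,\|A^{-1}\|$. Let
$$K_j=\langle r_0,Ar_0,\dots,A^{j-1}r_0\rangle,$$
and let $\nu$ be the largest dimension of these spaces.

The Lanczos process has no breakdown if, for $0\le j<\nu$, there are real polynomials $\pi_j$ of degree $j$ and real numbers $\mu_j\neq0$ such that the vectors

$$
v_j=\pi_j(A)r_0,\qquad w_j=\mu_j\,\pi_j(A^T)\tilde r_0
$$

satisfy $\|v_j\|=1$, $w_j^Tv_j=1$, and $w_i^Tv_j=0$ for $i\ne j$. The cosine of the angle between $v_j$ and $w_j$ is $\delta_j=1/\|w_j\|$. We call the system *$\delta$-regular* if there is no Lanczos breakdown and $\delta_j\ge\delta$ for all $j<\nu$.

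We recall some standard facts (see [7]). With $v_{-1}=w_{-1}=0$, we have for $j\le\nu-2$

$$
Av_j=\gamma_jv_{j-1}+\alpha_jv_j+\beta_{j+1}v_{j+1},\qquad
A^Tw_j=\beta_jw_{j-1}+\alpha_jw_j+\gamma_{j+1}w_{j+1}. \tag{3}
$$

For $1\le j<\nu$, the numbers $\beta_j=w_j^TAv_{j-1}$ and $\gamma_j=w_{j-1}^TAv_j$ are nonzero and satisfy

$$
\gamma_j\mu_j=\beta_j\mu_{j-1}. \tag{4}
$$

For $j<\nu$, the $j$th BCG iterate exists exactly when $\pi_j(0)\ne0$, and its residual is then $r_j=v_j/\pi_j(0)$. In that case $\delta_j=|\tilde r_j^Tr_j|/(\|\tilde r_j\|\|r_j\|)$, where $\tilde r_j$ is the left residual. We put $\|r_j\|=\infty$ if $\pi_j(0)=0$, and $r_j=0$ for $j\ge\nu$.

The GMRES residual $r_n^G$ is the shortest vector in $r_0+AK_n$. In particular $\|r_n^G\|\le\|r_0\|$. Define

$$
\Phi_s(\delta,\kappa)=\sup\ \frac{\min_{n\le j<n+s}\|r_j\|}{\|r_n^G\|},
$$

where the supremum is over all $\delta$-regular systems, of any order, with $\kappa(A)\le\kappa$, and over all $n<\nu$.

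## 3. Two Families of Examples.

Both families come from one construction. For $M\ge2$, let $e_1,\dots,e_M$ be the coordinate vectors of $R^M$, and let $\mathbf 1$ be their sum. Let $C$ be the tridiagonal matrix defined by

$$
(Cy)_j=y_{j+1}-y_{j-1},\quad 1\le j\le M,\qquad\text{where } y_0=y_1,\ \ y_{M+1}=y_M .
$$

Take nonsingular matrices $D=\mathrm{diag}(D_1,\dots,D_M)$ and $V$, and put $H=D^{-1}C$. For $\eta,\theta>0$ and $0\le\tau<1$, define

$$
T=\begin{bmatrix}-\tau\eta\theta D_1&\theta e_1^T\\ \eta e_1&H\end{bmatrix},\qquad
A=\begin{bmatrix}1&0\\0&V\end{bmatrix}T\begin{bmatrix}1&0\\0&V\end{bmatrix}^{-1},\qquad
r_0=\tilde r_0=\begin{bmatrix}1\\0\end{bmatrix}. \tag{5}
$$

**LEMMA 3.1.** *The matrix $A$ in (5) is nonsingular, and there is no Lanczos breakdown. We have $\nu=M+1$, $\delta_0=1$, and, for $1\le j\le M$,*

$$
\delta_j=\frac1{\|Ve_j\|\,\|V^{-T}e_j\|},\qquad \|r_j\|=\frac{\|Ve_j\|}{\theta\,\tau_j\,|D_j|},
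$$

*where $\tau_j=\tau$ for odd $j$ and $\tau_j=1-\tau$ for even $j$.*

*Proof.* Index the rows and columns of $T$ by $0,\dots,M$, and suppose that $T$ annihilates $(\xi,y)$. Rows $2,\dots,M$ show that $y$ is a multiple of $\mathbf 1$, so $Hy=0$. Row 1 then gives $\xi=0$, and row 0 gives $y=0$. Thus $A$ is nonsingular.

Since $T$ is an unreduced tridiagonal matrix, there are polynomials $p_j$ of degree $j$ such that $p_j(T)r_0$ is the $j$th coordinate vector. As $T^T$ is diagonally similar to $T$, the vector $p_j(T^T)r_0$ is a nonzero multiple of the same coordinate vector. Hence, for $j\ge1$, the Lanczos vectors of $A$ are multiples of $(0,Ve_j)$ and $(0,V^{-T}e_j)$, and $r_j=(0,Ve_j)/p_j(0)$.

Put $u_j=p_j(0)/D_j$. The columns of $T$ give a three-term recurrence for the $p_j$. At the origin it reads
$$u_1=\tau\theta,\qquad u_1+u_2=\theta,\qquad u_{j+1}=u_{j-1}\quad(2\le j<M).$$
Therefore $u_j=\theta\tau_j$. □

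In the first family, $H$ is a large multiple of the nilpotent matrix of [4], and $V$ brings it close to its Jordan form.

**THEOREM 3.2.** *Fix $s\ge2$, $\kappa>1$ and $\epsilon>0$. Let $\lambda=1$ if $s$ is odd, and $\lambda=\cos(\pi/(2s))$ if $s$ is even. For all sufficiently small $\delta$ there is a $\delta$-regular system of order $s+1$, with $\tilde r_0=r_0$ and $\kappa(A)\le\kappa$, for which all BCG iterates exist and*

$$
\|r_j\|\ge(1-\epsilon)\,\kappa\,(\lambda\delta)^{-s/(s-1)}\,\|r_0\|,\qquad j=1,\dots,s .
$$

*Proof.* Take $M=s$ and $\tau=1/2$, and fix $\theta\in(1/\kappa,1]$. For a small $t>0$, let
$$\phi_j=\frac{(2j-1)\pi}{2s},\qquad D_j=2t\sin\phi_j .$$
Note that $\max_{1\le j\le s}\sin\phi_j=\lambda$. Constants in $O(\cdot)$ depend on $s$.

The vectors $q_0=\mathbf 1$ and $q_k=(2\cos k\phi_j)_{j=1}^s$, $1\le k<s$, form the orthogonal basis of the discrete cosine transform, and

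$$
e_j=\frac1s\sum_{k=0}^{s-1}\cos(k\phi_j)\,q_k . \tag{6}
$$

We have $Hq_0=0$. Since $\phi_0=-\phi_1$ and $\phi_{s+1}=2\pi-\phi_s$, the formula for $q_k$ is consistent with the boundary conventions in $C$. Thus $(Cq_k)_j=-4\sin(k\pi/s)\sin k\phi_j$. Also, $\sin k\phi_j/\sin\phi_j$ is the $j$th entry of $q_{k-1}+q_{k-3}+\cdots$, where the sum runs over nonnegative indices. Therefore

$$
Hq_k=-\frac2t\sin\frac{k\pi}s\,\bigl(q_{k-1}+q_{k-3}+\cdots\bigr),\qquad 1\le k<s .
$$

Define $V$ by $Vq_k=h_ke_{k+1}$, where $h_0=1$ and $h_k=-(2/t)\sin(k\pi/s)\,h_{k-1}$. Then

$$
VHV^{-1}e_1=0,\qquad VHV^{-1}e_{k+1}=e_k+O(t^2).
$$

The identity $\prod_{k=1}^{s-1}2\sin(k\pi/s)=s$ gives $|h_{s-1}|=s\,t^{1-s}$. Moreover $\cos((s-1)\phi_j)=\pm\sin\phi_j$, and the entries of $V^{-T}e_j$ are $(q_k)_j/h_k$. With (6), these facts yield

$$
Ve_j=\pm t^{1-s}\sin\phi_j\,\bigl(e_s+O(t)\bigr),\qquad V^{-T}e_j=e_1+O(t).
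$$

Choose $\eta=1/\|Ve_1\|$. As $t\to0$, the matrix $A$ tends to a weighted cyclic permutation with one weight $\theta$ and all other weights $\pm1$. Hence $\kappa(A)\to1/\theta<\kappa$. By Lemma 3.1,

$$
\min_j\delta_j=\frac{t^{s-1}}{\lambda}\,(1+O(t)),\qquad \|r_j\|=\frac{t^{-s}}{\theta}\,(1+O(t))\quad(1\le j\le s).
$$

Now set $t^{s-1}=(1+\epsilon')\lambda\delta$, with $\epsilon'>0$ fixed. For small $\delta$ the system is $\delta$-regular. The assertion follows if $\epsilon'$ and $\theta-1/\kappa$ were chosen small enough. □

With $\theta=1$, these matrices tend to an orthogonal matrix. Thus $s$ consecutive residuals of size $\delta^{-s/(s-1)}\|r_0\|$ require no ill-conditioning at all. The second family shows that, when $A$ may be ill-conditioned, the residuals can grow to the order $\kappa\delta^{-2}\|r_0\|$ and stay there for as long as we wish.

**THEOREM 3.3.** *Fix $0<\delta\le1/3$ and an integer $p\ge1$. For all sufficiently large $\kappa$ there is a $\delta$-regular system of order $4p$, with $\tilde r_0=r_0$ and $\kappa(A)\le\kappa$, such that*

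$$
\|r_j\|\ge\frac{\kappa}{10\,\delta}\,\min\Bigl\{j,\frac1\delta\Bigr\}\,\|r_0\|,\qquad j=1,\dots,p .
$$

*Proof.* Take $M=4p-1$, $\tau=0$ and $\Lambda=1/(3\delta)\ge1$. Let $D_j=1/\Lambda$ for even $j$, and $D_j=1/t$ for odd $j$. As $t\to0$, $H$ tends to the matrix $H_0$ given by

$$
(H_0y)_j=\Lambda(y_{j+1}-y_{j-1})\quad(j\text{ even}),\qquad (H_0y)_j=0\quad(j\text{ odd}).
$$

Clearly $H_0^2=0$ and $H_0\mathbf 1=0$.

Define $f\in R^M$ by $f_j=0$ for odd $j$ and
$$f_{2k}=-f_{4p-2k}=\min\{k,\,p-k,\,\Lambda\},\qquad 0\le k\le p,$$
where $f_0=f_{4p}=0$ are auxiliary values. Then $f^T\mathbf 1=0$, $|f_j|\le\Lambda$, and $|f_{j+1}-f_{j-1}|\le1$. Write $\bar y$ for the mean of the entries of $y$, and put

$$
Q(y)=\|y-\bar y\mathbf 1\|^2+\bar y^2+(f^Ty)^2 .
$$

This form is positive definite, and $Q(y)\le\|y\|^2+(f^Ty)^2$. Choose $V$, independently of $t$, so that
$$\|Vy\|^2=Q(y)+Q(H_0y).$$
It has the following properties.

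1. $\|VH_0V^{-1}\|\le1$, because $\|VH_0y\|^2=Q(H_0y)$. Also $\|V\mathbf 1\|=1$.
2. $\|V^{-T}e_j\|\le\sqrt2$, because $|y_j|\le|y_j-\bar y|+|\bar y|\le\sqrt2\,\|Vy\|$.
3. For even $j$ we have $H_0e_j=0$, so $f_j^2\le\|Ve_j\|^2\le1+\Lambda^2$.
4. For odd $j$ we have $H_0e_j=\Lambda(e_{j-1}-e_{j+1})$, with $e_0=e_{M+1}=0$, so $\|Ve_j\|^2\le1+3\Lambda^2$.

By Lemma 3.1, $\delta_j\ge1/(2\sqrt2\Lambda)>\delta$, whatever the values of $t,\eta,\theta$.

By property 1, we can fix $t$ and $\eta$ so that $\|A\|\le1.05$ for all small $\theta$. Let $A_1$ be the matrix obtained with $\theta=1$. Then $A=\mathrm{diag}(\theta,I)A_1$, and $A_1$ maps $(0,V\mathbf 1)$ to $r_0$. Hence, as $\theta\to0$,

$$
\theta A^{-1}=A_1^{-1}\mathrm{diag}(1,\theta I)\ \longrightarrow\ \begin{bmatrix}0\\V\mathbf 1\end{bmatrix}r_0^T,
$$

and the limit has norm 1. So $\theta\,\kappa(A)\le10/9$ for all small $\theta$.

For large $\kappa$, take $\theta=10/(9\kappa)$, which gives $\kappa(A)\le\kappa$. For odd $j$, Lemma 3.1 gives $\|r_j\|=\infty$. For even $j\le p$, it gives

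$$
\|r_j\|\ge\frac{\Lambda f_j}{\theta}=\frac{3\kappa}{10\,\delta}\min\Bigl\{\frac j2,\frac1{3\delta}\Bigr\}\ge\frac\kappa{10\,\delta}\min\Bigl\{j,\frac1\delta\Bigr\}.\qquad\square
$$

## 4. Some Properties of Consecutive BCG Residuals.

In this section and the next, the system is $\delta$-regular and $\kappa(A)\le\kappa$. Multiplying $A$ by a scalar, with $r_0$ fixed, changes neither the residuals nor the cosines, so we assume that $\|A\|=1$. Since $\beta_{p+1}\cdots\beta_q=w_q^TA^{q-p}v_p$, we then have

$$
|\alpha_j|,\ |\beta_j|,\ |\gamma_j|\le1/\delta,\qquad |\beta_{p+1}\cdots\beta_q|\le1/\delta\quad(p<q<\nu). \tag{7}
$$

A product of consecutive $\beta_j$ thus obeys the same bound as a single factor. This is the source of the exponent $s/(s-1)$.

Fix $n<\nu$. Let $e=A^{-1}r_n^G$ and $d=\|e\|$, so that $d\le\kappa\|r_n^G\|$. Define

$$
c_j=w_j^Te,\qquad g_j=A\Bigl(e-\sum_{i<j}c_iv_i\Bigr).
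$$

Then

$$
|c_j|\le d/\delta,\qquad \|g_{j+1}-g_j\|\le d/\delta,\qquad \|g_j\|\le(j+1)\,d/\delta . \tag{8}
$$

**LEMMA 4.1.** *For $n<j<\nu$,*

$$
g_j=\gamma_jc_j\,v_{j-1}-\beta_jc_{j-1}\,v_j, \tag{9}
$$

$$
\min\{\|r_{j-1}\|,\|r_j\|\}\le|\gamma_jc_j|+|\beta_jc_{j-1}|\le2|\beta_jc_{j-1}|+\|g_j\|. \tag{10}
$$

*Proof.* We have $g_j=r_n^G-\sum_{i<j}c_iAv_i$. Hence $g_j=P(A)r_0$, with $\deg P\le j$ and $P(0)=1$. Since $r_n^G\in K_j$, the same formula gives $w_j^Tg_j=-\beta_jc_{j-1}$.

The vector $A^{-1}g_j$ is orthogonal to $w_0,\dots,w_{j-1}$, and its inner product with $w_j$ is $c_j$. The second recurrence in (3) therefore gives $w_{j-1}^Tg_j=\gamma_jc_j$, and $w_i^Tg_j=0$ for $i\le j-2$. This proves (9).

As $j<\nu$, the relation (9) is also an identity between polynomials. At the origin it reads
$$1=\gamma_jc_j\,\pi_{j-1}(0)-\beta_jc_{j-1}\,\pi_j(0).$$
Since $|\pi_i(0)|=1/\|r_i\|$, the first inequality in (10) follows. The second follows from (9) by the triangle inequality. □

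**THEOREM 4.2.** *For every $\delta$-regular system with $\kappa(A)\le\kappa$, every $n<\nu$ and every $s\ge2$,*

$$
\min\{\|r_n\|,\|r_{n+1}\|\}\le2\kappa\,\delta^{-2}\,\|r_n^G\|, \tag{11}
$$

$$
\min_{n\le j<n+s}\|r_j\|\le\kappa\Bigl(2\delta^{-s/(s-1)}+\frac{n+s}\delta\Bigr)\|r_n^G\| . \tag{12}
$$

*Proof.* If the range of indices contains $\nu$, the left side vanishes. Otherwise, (11) follows from (7), (8) and the first inequality in (10), with $j=n+1$.

For (12), the product bound in (7) provides an index $k$, with $n<k<n+s$, such that $|\beta_k|\le\delta^{-1/(s-1)}$. Then (10) gives

$$
\min_{n\le j<n+s}\|r_j\|\le2d\,\delta^{-s/(s-1)}+\|g_k\|, \tag{13}
$$

and we apply (8). □

**COROLLARY 4.3.** *Fix $s\ge2$ and $0<\delta\le1/3$. Then (2) holds for all sufficiently large $\kappa$.*

*Proof.* The upper bound follows from (11). For the lower bound, take $n=\lceil1/\delta\rceil$ and apply Theorem 3.3 with $p=n+s$. □

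## 5. Matrices of Bounded Condition Number.

Theorem 3.3 shows that the term of order $n/\delta$ in (12) cannot be dropped in general. We now show that for fixed $\kappa$ it can be replaced by a term of order $\delta^{-1-\epsilon}$, independently of $n$ and of the order of $A$. No assumption is made on the location of the spectrum, so GMRES may stagnate for arbitrarily many steps.

For a polynomial $P$, write $\|P\|_\rho=\max_{|z|=\rho}|P(z)|$ and $\|P\|=\|P\|_1$.

**LEMMA 5.1.** *Let $P$ be a polynomial of degree at most $k$.*

1. *If $0<\rho\le R$, then $\|P\|_\rho\le\|P\|_R\le(R/\rho)^k\|P\|_\rho$.*
2. *If $\varphi$ is analytic on $|z|\le\rho$, where $\rho\le1$, then $|\varphi(0)|\,\|P\|\le(2/\rho)^k\max_{|z|=\rho}|P\varphi|$.*
3. *Given nonzero polynomials $P_i$ whose degrees sum to at most $k$, there is a point $z$ with $|z|=\rho$ such that $|P_i(z)|\ge2^{-k}\|P_i\|_\rho$ for every $i$.*

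*Proof.* Part 1 is the maximum principle, applied to $P$ and to $z^kP(1/z)$.

Let $\mathcal M(P)$ be the geometric mean of $|P|$ on $|z|=\rho$. It is multiplicative, and Mahler's inequality [9] gives $\|P\|_\rho\le2^{\deg P}\mathcal M(P)$. Part 2 follows from this, part 1, and Jensen's inequality $|\varphi(0)|\le\mathcal M(\varphi)$.

In the same way, $\prod\|P_i\|_\rho\le2^k\|\prod P_i\|_\rho$. For part 3, take a point of the circle at which $|\prod P_i|$ is largest. □

**LEMMA 5.2.** *For $0<\epsilon\le1$ and $\kappa\ge1$ there is a number $\delta_*(\epsilon,\kappa)>0$ with the following property. In the setting of Section 4, if $\delta\le\delta_*$, then $\|g_{n+1}\|\le d\,\delta^{-1-\epsilon}$.*

The idea is that a much larger $g_j$ would, by (8), be nearly independent of $j$. This forces certain polynomials $S_{ij}$, of degree about $j-i$, to be nearly additive: $S_{ik}\approx S_{ij}+S_{jk}$. A suitably chosen $S_{ij}$ of high degree then grows like a polynomial of low degree, and this contradicts (7).

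*Proof.* Scale $r_0$ so that $d=1$. Put

$$
m=\lceil4+70/\epsilon\rceil,\qquad W=m^{m^2+1}.
$$

We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le\Gamma Y$ for a constant $\Gamma$ depending only on $\epsilon$ and $\kappa$. Throughout, $\delta$ is assumed small in terms of $\epsilon$ and $\kappa$. The polynomials to which we apply Lemma 5.1 have degree at most $2W$.

Since $e\in K_\nu$, we have $g_\nu=0$. If $\nu\le n+2W+2$, the assertion therefore follows from (8). So let $\nu>n+2W+2$, and suppose that $\|g_{n+1}\|>\delta^{-1-\epsilon}$. With $f=g_{n+1}/\|g_{n+1}\|$, (8) gives

$$
f^Tg_j\ge\tfrac12\delta^{-1-\epsilon}\ge1/\delta,\qquad n<j\le n+2W+1 . \tag{14}
$$

*Step 1: solutions of the recurrence.* Consider

$$
\beta_jy_{j-1}+(\alpha_j-z)y_j+\gamma_{j+1}y_{j+1}=0,\qquad n<j\le n+2W+1 . \tag{15}
$$

Let $Y_j(z)$ be the two-component polynomial solution with $Y_n=(1,0)^T$ and $Y_{n+1}=(0,\mu_{n+1}/\beta_{n+1})^T$. Put $\Delta_{pq}=\det(Y_p,Y_q)$. By (4) and induction, $\Delta_{j-1,j}=\mu_j/\beta_j$, and more generally

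$$
\Delta_{pq}(z)=\frac{\mu_q\,\chi_{pq}(z)}{\beta_{p+1}\cdots\beta_q},\qquad p<q . \tag{16}
$$

Here $\chi_{pq}$ is the monic characteristic polynomial of the tridiagonal matrix $(w_i^TAv_j)_{p<i,j<q}$. It has degree $q-p-1$, and by (7) its zeros have modulus at most $3/\delta$.

We claim that

$$
\|\Delta_{pq}\|\lesssim\delta^{-2}|\mu_q|,\qquad n\le p<q\le n+2W . \tag{17}
$$

On the disk $|z|\le1/(2\kappa)$, define the analytic functions

$$
y_j(z)=w_j^T(A-zI)^{-1}r_n^G,\qquad G_{jl}(z)=w_j^T(A-zI)^{-1}v_l .
$$

They satisfy $|y_j|\le2/\delta$, $y_j(0)=c_j$, and $|G_{jl}|\le2\kappa/\delta$. By (3), the sequence $y_j$ solves (15). So does $G_{jl}$, except that the right side is 1 when $j=l$.

If $\deg P\le j$, then $(A-zI)^{-1}(P(A)-P(z)I)r_0$ is a combination of $v_0,\dots,v_{j-1}$. Consequently
$$w_j^T(A-zI)^{-1}P(A)r_0=P(z)\,w_j^T(A-zI)^{-1}r_0 .$$
For $n<l\le n+2W+1$, this implies $y_lG_{l+1,l}=y_{l+1}G_{ll}$. Eliminating $\alpha_l-z$ between the two recurrences at $j=l$, we obtain
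$$\beta_l\,(y_{l-1}G_{ll}-y_lG_{l-1,l})=-y_l .$$

For $n\le j\le l$, the vectors $(y_j,G_{jl})^T$ are the images of the $Y_j$ under a single $2\times2$ matrix. By the last identity, its determinant is $-y_l/\mu_l$. Thus

$$
y_l\,\Delta_{pq}=-\mu_l\,(y_pG_{ql}-y_qG_{pl}),\qquad n\le p<q\le l .
$$

Part 2 of Lemma 5.1 now gives $|c_l/\mu_l|\,\|\Delta_{pq}\|\lesssim\delta^{-2}$. On the other hand, (14), (9) and (4) give

$$
\frac1\delta\le\|g_{q+1}\|\le|\beta_{q+1}\mu_q|\Bigl(\Bigl|\frac{c_{q+1}}{\mu_{q+1}}\Bigr|+\Bigl|\frac{c_q}{\mu_q}\Bigr|\Bigr).
$$

Since $|\beta_{q+1}|\le1/\delta$, we have $|c_l/\mu_l|\ge1/(2|\mu_q|)$ for $l=q$ or for $l=q+1$. This proves (17).

*Step 2: the polynomials $S_{ij}$.* For $n<j\le n+2W$, put

$$
a_j=\gamma_jf^Tv_{j-1},\qquad a_j'=-\beta_jf^Tv_j,\qquad N_j=|a_j\mu_j|+|a_j'\mu_{j-1}| .
$$

By (7), $|a_j|,|a_j'|\le1/\delta$. By (9), $a_jc_j+a_j'c_{j-1}=f^Tg_j$, so (8) and (14) give $|a_j|+|a_j'|\ge1$. In particular $N_j>0$.

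For $i<j$ in this range, define

$$
S_{ij}=\det\bigl(a_iY_i+a_i'Y_{i-1},\ a_jY_j+a_j'Y_{j-1}\bigr).
$$

This polynomial has degree at most $j-i$. We claim that

$$
\|S_{ij}\|\lesssim\delta^{-3}N_j, \tag{18}
$$

$$
\|S_{ij}\|_\rho\gtrsim\delta^{3}\rho^{\,j-i}N_j\qquad\text{if } j-i\ge2\text{ and }1\le\rho\le1/\delta . \tag{19}
$$

The bound (18) is immediate from (17).

To prove (19), take a purely imaginary $z$ of modulus $R=100W/\delta$. The bound on the zeros gives $\chi_{pq}(z)=z^{q-p-1}(1+\zeta_{pq})$, with $|\zeta_{pq}|\le1/4$. Expand $S_{ij}(z)$ into four terms by (16). If the $\zeta_{pq}$ are omitted, these terms add up to

$$
\Bigl(\frac{a_iB_i}{z^{i}}+\frac{a_i'B_{i-1}}{z^{i-1}}\Bigr)\Bigl(\frac{a_j\mu_jz^{j-1}}{B_j}+\frac{a_j'\mu_{j-1}z^{j-2}}{B_{j-1}}\Bigr),\qquad B_p=\beta_1\cdots\beta_p .
$$

In each bracket, one summand is real and the other is purely imaginary. The product therefore has modulus at least $\Sigma/2$, where $\Sigma$ is the sum of the moduli of its four terms. The $\zeta_{pq}$ change it by at most $\Sigma/4$. By the product bound in (7),

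$$
|S_{ij}(z)|\ge\tfrac14\Sigma\ge\tfrac14\,\delta\,R^{\,j-i-2}\,(|a_i|+|a_i'|)\,N_j\gtrsim\delta^3R^{\,j-i}N_j .
$$

Part 1 of Lemma 5.1 now gives (19).

*Step 3: near additivity.* Let $\omega_j(z)=a_jy_j(z)+a_j'y_{j-1}(z)$. Then $\omega_j(0)=f^Tg_j\ge\frac12\delta^{-1-\epsilon}$. From (15) and (3),

$$
\omega_{j+1}-\omega_j=y_j\,f^T(zI-A)v_j,
$$

so $|\omega_{j+1}-\omega_j|\le3/\delta$ on the disk.

The sequence $y_j$ is a linear combination of the two components of $Y_j$. Hence, for $i<j<k$,
$$S_{jk}\,\omega_i-S_{ik}\,\omega_j+S_{ij}\,\omega_k=0 .$$
Equivalently,

$$
(S_{ik}-S_{ij}-S_{jk})\,\omega_j=S_{jk}(\omega_i-\omega_j)+S_{ij}(\omega_k-\omega_j).
$$

By part 2 of Lemma 5.1,

$$
\|S_{ik}-S_{ij}-S_{jk}\|\lesssim\delta^{\epsilon}\bigl(\|S_{ij}\|+\|S_{jk}\|\bigr). \tag{20}
$$

In particular, each of $\|S_{ij}\|,\|S_{jk}\|,\|S_{ik}\|$ is at most twice the sum of the other two. We call this the *triangle property*.

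*Step 4: choice of a scale.* For $n+W<j\le n+2W$ and $1\le\ell\le m^2+1$, let

$$
\sigma_\ell(j)=\max\{\|S_{ij}\|:\ j-m^\ell<i<j\}.
$$

This is nondecreasing in $\ell$. By (18), and by (19) with $i=j-2$,
$$\delta^3N_j\lesssim\sigma_\ell(j)\lesssim\delta^{-3}N_j .$$

For $\ell\le m^2$, call $j$ *bad at scale $\ell$* if $\sigma_{\ell+1}(j)>\delta^{-\epsilon/4}\sigma_\ell(j)$. Since $m\epsilon/4>6$, each $j$ is bad at fewer than $m$ scales. Hence there is a scale $\ell\le m^2$ at which fewer than $W/m$ indices are bad. Put $L=m^\ell$.

As $mL$ divides $W$, the $W$ indices split into $W/m$ arithmetic progressions with $m$ terms and difference $L$. One of these, $j_1<\dots<j_m$, contains no index that is bad at scale $\ell$.

We now choose indices $i_k\in(j_k-L,\,j_k]$, starting with $i_1=j_1$. Given $i_{k-1}$, let $i'$ attain the maximum in $\sigma_\ell(j_k)$. By the triangle property for $i_{k-1}<i'<j_k$, we can take $i_k\in\{i',j_k\}$ so that the polynomial $P_k=S_{i_{k-1}i_k}$ satisfies $\|P_k\|\ge\sigma_\ell(j_k)/4>0$.

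All of $i_1,\dots,i_k$ lie in $(j_k-mL,\,j_k]$. The triangle property therefore also gives $\|P_h\|\le4\sigma_{\ell+1}(j_k)$ for $2\le h\le k$. Since $j_k$ is not bad,

$$
\|P_h\|\lesssim\delta^{-\epsilon/4}\|P_k\|,\qquad2\le h\le k\le m . \tag{21}
$$

For $2\le k<m$, put $E_k=S_{i_{k-1}i_{k+1}}-P_k-P_{k+1}$. By (20) and (21),

$$
\|E_k\|\lesssim\delta^{3\epsilon/4}\|P_{k+1}\| . \tag{22}
$$

Note that $\deg P_k\le2L$, $\deg E_k\le3L$, and $i_m-i_1\ge(m-2)L$.

*Step 5: growth on a large circle.* Define $\rho$ by $\rho^L=\delta^{-\epsilon/10}$, so that $1\le\rho\le1/\delta$. By Lemma 5.1, there is a point $z$ with $|z|=\rho$ at which

$$
|P_k(z)|\gtrsim\|P_k\|\quad(2\le k\le m),\qquad |S_{i_1i_m}(z)|\gtrsim\|S_{i_1i_m}\|_\rho .
$$

Let $F_1=0$, and for $k\ge2$ let
$$F_k=S_{i_1i_k}(z),\qquad J_k=\frac{F_k-F_{k-1}}{P_k(z)} .$$
Then $J_2=1$. The linear relation between three vectors in the plane, used already in Step 3, gives
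$$P_{k+1}F_{k-1}-(P_k+P_{k+1}+E_k)F_k+P_kF_{k+1}=0$$
at the point $z$. That is,

$$
J_{k+1}=J_k+\frac{E_k(z)\,F_k}{P_k(z)P_{k+1}(z)} .
$$

Suppose that $|J_2|,\dots,|J_k|\lesssim1$. Since $F_k=\sum_{h=2}^kJ_hP_h(z)$, (21) gives

$$
|F_k|\lesssim\rho^{2L}\delta^{-\epsilon/4}\|P_k\| . \tag{23}
$$

If $k<m$, then (22) and (23) yield $|J_{k+1}-J_k|\lesssim\rho^{5L}\delta^{\epsilon/2}=1$. This induction has fewer than $m$ steps, so (23) holds for $k=m$ with a constant depending only on $\epsilon$ and $\kappa$.

Combining it with (19) and (18), we obtain

$$
\delta^3\rho^{(m-2)L}N_{i_m}\lesssim|F_m|\lesssim\rho^{2L}\delta^{-3-\epsilon/4}N_{i_m}.
$$

Thus $\delta^{-(m-4)\epsilon/10}\lesssim\delta^{-6-\epsilon/4}$. But $(m-4)\epsilon/10\ge7$, so this is false for small $\delta$. □

We can now prove the main result.

**THEOREM 5.3.** *Fix $s\ge2$ and $\kappa>1$. As $\delta\to0$,*

$$
(1-o(1))\,\kappa\,\delta^{-s/(s-1)}\le\Phi_s(\delta,\kappa)\le(2+o(1))\,\kappa\,\delta^{-s/(s-1)} .
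$$

*For $s=2$, we have $\Phi_2(\delta,\kappa)=(2-o(1))\,\kappa\,\delta^{-2}$.*

*Proof.* The lower bound follows from Theorem 3.2, with $n=1$ in the definition of $\Phi_s$, since $\lambda\le1$. For $s=2$ we have $\lambda^{-2}=2$, which matches (11).

For the upper bound we may assume that $n+s\le\nu$. Apply Lemma 5.2 with $\epsilon=1/s$. By (8), the vector $g_k$ in (13) has norm at most $d\,(\delta^{-1-1/s}+s/\delta)$. Hence, for $\delta\le\delta_*(1/s,\kappa)$,

$$
\Phi_s(\delta,\kappa)\le\kappa\bigl(2\delta^{-s/(s-1)}+\delta^{-1-1/s}+s\,\delta^{-1}\bigr).
$$

The last two terms are of lower order than the first. □

The threshold $\delta_*$ produced by this proof is extremely small. For moderate iteration numbers, the explicit bound (12) gives the same leading term without any threshold.

## 6. Stepping Strategies.

By a *composite step method with maximum step $s$* we mean any rule that selects a subsequence of the well-defined BCG iterates, starting with $x_0$, whose indices increase by at most $s$ at a time. The rule may use complete knowledge of the system. It must select one of every $s$ consecutive indices, so the lower bounds of Section 3 apply to it. Those bounds are relative to $\|r_0\|$. They therefore describe actual growth of the residual, as well as a loss relative to GMRES.

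Conversely, the bound $\Phi_s$ is achieved by a rule that needs no tolerances. From the index $i$, move to the index $j\in\{i+1,\dots,i+s\}$ with the smallest residual. Then $\|r_j\|\le\Phi_s\|r_{i+1}^G\|$ by definition.

The rule of Bank and Chan [2, Section 5] skips the index $j$ exactly when
$$\|r_j\|>\max\{\|r_{j-1}\|,\|r_{j+1}\|\}.$$
An index $j\ge1$ reached by a single step thus has a residual no larger than that of one of its neighbors. An index reached by a double step has $\|r_j\|<\|r_{j-1}\|$. By (11), every CSBCG residual of a $\delta$-regular system satisfies

$$
\|r_j\|\le2\,\kappa(A)\,\delta^{-2}\,\|r_{j-1}^G\|,\qquad j\ge1. \tag{24}
$$

Our results settle three ways in which one might try to improve this guarantee.

1. *Changing the rule.* With steps of length at most two, the constant 2 in (24) cannot be replaced by a smaller one (Theorem 3.2).
2. *Lengthening the step, for all matrices.* With any fixed maximum step and any $\delta\le1/3$, the factor $2\delta^{-2}$ in (24) cannot be replaced by a number below $\delta^{-2}/10$ (Theorem 3.3).
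3. *Lengthening the step, for bounded condition number.* As $\delta\to0$, steps of length $s$ reduce the exponent from 2 to exactly $s/(s-1)$ (Theorem 5.3).

For comparison, Nachtigal [11] bounds the $n$th QMR residual by $\|r_n^G\|$ times the condition number of $[v_0,\dots,v_n]$. For a $\delta$-regular system, this condition number is at most $(n+1)/\delta$. At a fixed iteration number, combining the Lanczos vectors in this way thus gives the exponent 1. Theorem 3.2 shows that selecting among the BCG iterates with bounded steps cannot do so.

We close with the smallest case of the first family. With $s=2$, $\theta=1$, $t=\sqrt2\,\epsilon$, and $\eta$ replaced by its leading term $2\epsilon$, the system (5) becomes

$$
A=\begin{pmatrix}-2\epsilon^2&1&-\epsilon\\ \epsilon&0&1\\ -1&0&0\end{pmatrix},\qquad r_0=\tilde r_0=\begin{pmatrix}1\\0\\0\end{pmatrix}.
$$

This matrix is within $O(\epsilon)$ of an orthogonal one. Direct calculation gives

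$$
r_1=\frac1{2\epsilon^2}\begin{pmatrix}0\\ \epsilon\\-1\end{pmatrix},\qquad
r_2=\frac1{2\epsilon^2}\begin{pmatrix}0\\ \epsilon\\1\end{pmatrix},\qquad
\delta_1=\delta_2=\frac{2\epsilon}{1+\epsilon^2}.
$$

For $\epsilon=10^{-4}$, the cosines are about $2\times10^{-4}$. Every method with steps of length at most two must nevertheless form a residual of norm about $5\times10^7$. A single step of length three reaches the solution.
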